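# Where the filter comes to rest – The resampled EnKF as a posterior sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

Haber, Lucka and Ruthotto proposed an Ensemble Kalman Filter (EnKF) that redraws its particles at every step and trains without back propagation. We ask which solution it returns when there are many. For underdetermined linear least squares, the limit is the gradient descent solution plus Gaussian noise in the null space, and we determine the size of this noise. With exact line search and a small ensemble, the limit is asymptotically a draw from the Bayesian posterior, although the method is never told the prior variance. Its test error is then twice that of gradient descent. Larger ensembles sample a heated posterior. A time-reversal argument shows that the expected log-temperature of the undamped method is nonnegative in every dimension. We also give a formula for the temperature, with an error bound that is uniform over all spectra. For eigenvalues $i^{-\beta}$ the limiting temperature is $1$ if $\beta\le1$ and $1/(2^{1/\beta}-1)$ if $\beta>1$. A local version holds for nonlinear forward operators.

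## 1 Introduction

A model with more weights than data fits the data in many ways, and the optimizer decides which fit is returned. For linear least squares, gradient descent returns the solution nearest to the starting point. The reason is that every gradient lies in the range of the transposed Jacobian.

A method without back propagation cannot apply this transpose. The EnKF of Haber, Lucka and Ruthotto [1] instead draws $k$ new random directions at each step, combines them through a gain matrix, and performs a line search. The analysis in [1] concerns strongly convex objectives, which have only one minimizer. In its network experiment, however, the method lowers the training loss faster than ADAM and ends with a higher test error, 1.62% against 0.88%. It is therefore natural to ask *which minimizer the method selects, and how well that minimizer predicts.*

Convergence rates for related methods are well understood [2–6]. It is also known that such methods can miss the nearest solution [7] and diffuse in directions that the loss does not see [8, 9]. We show that the line search calibrates this diffusion. For small ensembles, the variance that builds up in the unseen directions matches the variance of the prior from which the true parameter was drawn. We call the ratio of the two variances the *temperature*, so that temperature one means posterior sampling. We prove three results about it.

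- The temperature tends to one when $k$ is small compared with the effective rank, for both gain matrices of [1] (Theorem 1).
- For the undamped Kalman gain, its geometric mean is at least one for every spectrum and every admissible $k$ (Theorem 2).
- It concentrates around an explicit function of the spectrum, the ensemble size and the step size (Theorem 3 and Corollary 1).

Sec. 2 recalls the method and defines the temperature. Sec. 3 proves the three results and compares them with earlier work. Sec. 4 treats error bars, noisy data and nonlinear operators. Sec. 5 works out two examples, and Sec. 6 concludes.

## 2 The resampled Ensemble Kalman Filter

The method minimizes $\mathcal D(F(\theta))$ for a forward operator $F:\mathbb R^n\to\mathbb R^m$. We take $\mathcal D(t)=\frac12\|t\|^2$, Gaussian particles, and the covariance matrix $\Gamma=\gamma\sigma^2I$ with $\gamma\ge0$. After division of the differences by $\sigma$, Algorithm 1 of [1] reads as follows.

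> **Algorithm 1.** Given $\theta_0$, $\sigma>0$ and $k$, repeat for $j=0,1,\dots$
>
> 1. Draw a standard Gaussian matrix $\Omega_j=[\omega_1,\dots,\omega_k]\in\mathbb R^{n\times k}$.
> 2. Set $r_j=-F(\theta_j)$ and $Q_j=\sigma^{-1}[F(\theta_j+\sigma\omega_i)-F(\theta_j)]_{i\le k}$.
> 3. With $H_j=I$ or $H_j=Q_j^\top Q_j+\gamma I$ (the Kalman gain), set
> $$c_j=\mu_jH_j^{-1}Q_j^\top r_j,\qquad \theta_{j+1}=\theta_j+\Omega_jc_j.$$

We consider exact line search with either gain, and constant steps $\mu_j=\mu\in(0,1]$ with the Kalman gain. The *undamped* method has the Kalman gain with $\gamma=0$ and $\mu=1$. For linear $F$, this step is the one chosen by exact line search, and the usual Armijo test accepts it.

We assume A1 everywhere except in Sec. 4.3, and A2 where stated.

- **A1:** $F(\theta)=A\theta-b$, where $A$ has rank $m<n$ and $r_0\neq0$. If the Kalman gain is used with $\gamma=0$, then $k\le m$.
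- **A2:** $b=A\theta^*$, where $\theta^*\sim\mathcal N(\theta_0,\tau^2I)$ is independent of the particles. The algorithm does not know $\tau$.

Let $K=AA^\top$ have eigenvalues $\lambda_i$, and let $P$ be the orthogonal projector onto $\ker A$. Gradient descent converges to $\theta^\dagger=\theta_0+A^+r_0$. Under A1 we have $Q_j=A\Omega_j$ and $r_{j+1}=r_j-Q_jc_j$, so $\sigma$ plays no role.

Each step is homogeneous in $r_j$ and almost surely reduces a nonzero $\|r_j\|$. Dominated convergence and compactness of the sphere give $\mathbb E\|r_j\|^2\le q^j\|r_0\|^2$ for some $q<1$. Moreover $\|c_j\|\le2\|Q_j^+\|\|r_j\|$, and the i.i.d. variables $\log\|Q_j^+\|$ are integrable. Hence, almost surely, $r_j\to0$ and
$$V:=\sum_{j\ge0}\|c_j\|^2<\infty .$$

**Proposition 1.** *Almost surely $\theta_j\to\theta_\infty=\theta^\dagger+\sqrt V\,\xi$, where $\xi\sim\mathcal N(0,P)$ is independent of $r_0$ and of all the $Q_j$.*

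*Proof.* We have $\theta_j-\theta_0=A^+(r_0-r_j)+\sum_{i<j}P\Omega_ic_i$. The matrices $P\Omega_i$ are independent of the matrices $A\Omega_i$, which together with $r_0$ determine the $c_i$. Conditionally on these, the summands are independent with laws $\mathcal N(0,\|c_i\|^2P)$. ∎

Under A2 the posterior is $\mathcal N(\theta^\dagger,\tau^2P)$, and we define the **temperature** as $T=V/\tau^2$. For every test vector $a$,
$$\mathbb E\big(a^\top(\theta_\infty-\theta^*)\big)^2=(1+\mathbb ET)\;\mathbb E\big(a^\top(\theta^\dagger-\theta^*)\big)^2 .\tag{1}$$
The vector $\tilde\theta=\theta^\dagger+\tau\xi$ is an exact posterior draw. Since $(\sqrt T-1)^2\le|T-1|$,
$$\mathbb E\big(a^\top(\theta_\infty-\tilde\theta)\big)^2\le\mathbb E|T-1|\cdot\operatorname{Var}(a^\top\theta^*\mid b).\tag{2}$$
When we say that the method samples the posterior, we mean that $\mathbb E|T-1|\to0$ in (2).

## 3 The limit of the algorithm and comparison to existing results

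The letter $C$ denotes absolute constants. We write $X=O(a)$ if, for each $p$, we have $\|X\|_{L^p}\le C_pa$ once the large parameter of the statement ($N-k$, $d/k$ or $\rho$ below) exceeds $C_p$. Here $C_p$ depends only on $p$. By the inequalities of Hölder and Minkowski, such bounds can be multiplied, and summed with deterministic weights. We use two standard tools.

**Gaussian bounds.** For a standard Gaussian $N\times k$ matrix $Z$ and fixed matrices $X,Y$,
$$\begin{gathered}\|Z^+\|=O\Big(\frac{\sqrt N}{N-k}\Big),\qquad \|Z^+\|_F=O\Big(\sqrt{\frac{k}{N-k}}\Big),\\ \|XZY\|=O(\|X\|\|Y\|_F+\|X\|_F\|Y\|),\qquad\|XZY\|_F=O(\|X\|_F\|Y\|_F);\end{gathered}\tag{3}$$
see [10, Props. 10.1, 10.3 and 10.4]. For independent standard Gaussian vectors $g,g'$, both $g^\top Xg-\operatorname{tr}X$ and $g^\top Xg'$ are $O(\|X\|_F)$.

**Merging of weights.** Let $\Phi:[0,h]^N\to[0,\infty]$ be symmetric, convex and nonincreasing in each argument. Then
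$$\Phi(x)\le\Phi(h,\dots,h,0,\dots,0),\qquad\text{with }\Big\lfloor\textstyle\sum_ix_i/h\Big\rfloor\text{ entries equal to }h.\tag{4}$$
Indeed, $x$ is majorized by a vector $(h,\dots,h,h',0,\dots,0)$ with the same sum, so it is an average of permutations of that vector. We then lower $h'$ to zero.

### 3.1 Small ensembles sample the posterior

Exact line search makes $r_{j+1}$ orthogonal to $Q_jc_j$. Therefore
$$\sum_j\|Q_jc_j\|^2=\|r_0\|^2.\tag{5}$$
If $Q_j^\top Q_j$ is close to $(\operatorname{tr}K)I$, this forces $V\approx\|r_0\|^2/\operatorname{tr}K$, which is the method-of-moments estimate of $\tau^2$. The next theorem makes this precise, with no dependence on the condition number or the number of iterations.

**Theorem 1.** *Let $d=\operatorname{tr}K/\|K\|$ and assume $d\ge Ck$. With exact line search, either gain, any $\gamma\ge0$ and any $r_0$,*
$$\mathbb E\Big|V-\frac{\|r_0\|^2}{\operatorname{tr}K}\Big|\le C\sqrt{\frac kd}\;\frac{\|r_0\|^2}{\operatorname{tr}K}.$$
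*Under A2, $\mathbb E|T-1|\le C\sqrt{k/d}$.*

*Proof.* Rescale so that $\operatorname{tr}K=1$. Consider one step from a fixed residual $r$, and put $M=Q^\top Q=\sum_i\lambda_ig_ig_i^\top$, with independent $g_i\sim\mathcal N(0,I_k)$. Since $\max\lambda_i=1/d$ and $\sum\lambda_i^2\le1/d$, Bernstein's inequality and a net of the unit sphere give $\|M-I\|=O(\sqrt{k/d})$. Applying (4) with $h=1/d$ to $\lambda\mapsto\mathbb E\|M^{-1}\|^p$, and then (3), gives $\|M^{-1}\|=O(1)$.

Let $y=Q^\top r\sim\mathcal N(0,(r^\top Kr)I_k)$. The decrease of $\|r\|^2$ is
$$\delta=c^\top Mc=\frac{(y^\top H^{-1}y)^2}{y^\top H^{-1}MH^{-1}y}.$$
For both gains, $H$ commutes with $M$ and $\|H\|\|H^{-1}M\|=\|M\|$. Thus
$$\|y\|^2/\|M\|\le\delta\le y^\top M^{-1}y.$$
The lower bound and Cauchy–Schwarz give $\mathbb E\delta\ge(\mathbb E\|y\|)^2/\mathbb E\|M\|\ge\mathbb E\|y\|^2/C$. The upper bound and Hölder's inequality then give
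$$\mathbb E\big|\|c\|^2-\delta\big|\le\mathbb E\big[\|M-I\|\,\|M^{-1}\|^2\|y\|^2\big]\le C\sqrt{k/d}\;\mathbb E\delta .$$
Apply this conditionally at every step, sum, and use (5). Under A2, the variable $\|r_0\|^2/\tau^2$ has mean $1$ and variance at most $2/d$, which gives the second claim. ∎

### 3.2 A lower bound for every ensemble size

Under A2, the vector $r_0/\tau$ has the same law as a column of $Q_j$. The data can therefore be treated as one more particle, and the order of the ensembles can be reversed. Combining this symmetry with (5) gives an inequality with no error term. The matrix form of (5) used below is familiar from the Kaczmarz algorithm [11], and the reversal is an instance of mass transport [12].

**Theorem 2.** *Under A2, for every $K$ and every $1\le k\le m$, the undamped method satisfies*
$$\mathbb E\log T\ge0 .$$
*In particular $\mathbb ET\ge1$, so in every direction its mean squared test error is at least twice that of gradient descent.*

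*Proof.* In this proof, number the ensembles $Q_1,Q_2,\dots$ and let $Q_0$ be an independent copy. Run the method $k$ times with the same ensembles, using the columns of $Q_0$ as initial residuals. Write
$$M_j=Q_j^\top Q_j,\qquad U_j=Q_jM_j^{-1/2},\qquad\Pi_j=I-U_jU_j^\top,\qquad R_j=U_j^\top\Pi_{j-1}\cdots\Pi_1U_0 .$$
Step $j$ multiplies the residuals by $\Pi_j$. Its coefficient vectors are the columns of $M_j^{-1/2}R_jM_0^{1/2}$. So each diagonal entry of
$$\mathcal V=M_0^{1/2}\,Y\,M_0^{1/2},\qquad Y=\sum_{j\ge1}R_j^\top M_j^{-1}R_j,$$
has the law of $T$. Identity (5), applied to the initial residuals $U_0v$, gives
$$\sum_{j\ge1}R_j^\top R_j=I_k.\tag{6}$$

Let $v$ be a unit vector. By (6), the squared coordinates of the vectors $R_jv$ in the eigenbases of the $M_j$ sum to one. Jensen's inequality gives
$$\log v^\top Yv\ge-\sum_jv^\top R_j^\top(\log M_j)R_jv .$$
Summing over an eigenbasis of $Y$ and using Hadamard's inequality, we obtain
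$$\sum_{i=1}^k\log\mathcal V_{ii}\ge\log\det\mathcal V\ge\operatorname{tr}\log M_0-\sum_{j\ge1}\operatorname{tr}\big(R_j^\top(\log M_j)R_j\big).\tag{7}$$

For fixed $j$, reversing the order of $Q_0,\dots,Q_j$ preserves their joint law. It exchanges $M_0$ with $M_j$ and turns $R_j$ into $R_j^\top$. Hence, for every nonnegative function $h$,
$$\sum_j\mathbb E\operatorname{tr}\big(R_j^\top h(M_j)R_j\big)=\sum_j\mathbb E\operatorname{tr}\big(R_jh(M_0)R_j^\top\big)=\mathbb E\operatorname{tr}h(M_0),$$
where the last step is (6). Take for $h$ the positive and negative parts of the logarithm. Both expectations are finite, because $Q_0$ is Gaussian and $k\le m$. Thus the right side of (7) is integrable and has mean zero.

Finally, the first step alone gives $V\ge\|Q_1^\top r_0\|^2/\|Q_1\|^4$, so the negative part of $\log T$ is integrable. Taking expectations in (7) yields $k\,\mathbb E\log T\ge0$. The last assertion follows from Jensen's inequality and (1). ∎

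By Theorem 1, the factor two cannot be improved.

### 3.3 The temperature for an arbitrary spectrum

Consider the Kalman gain with a constant step $\mu\in(0,1]$, and assume $k<m$ if $\gamma=0$. Let $\operatorname{df}(t)=\sum_i\lambda_i/(\lambda_i+t)$. Define $\kappa>0$ and $\kappa'$ by
$$k=\frac\gamma\kappa+\operatorname{df}(\kappa),\qquad\kappa'=\frac{2\kappa}{2-\mu},$$
and put
$$\rho=\frac\gamma\kappa+\sum_i\frac{\kappa\lambda_i}{(\lambda_i+\kappa)^2},\qquad\rho'=\frac\gamma\kappa+\sum_i\frac{\kappa\lambda_i}{(\lambda_i+\kappa)(\lambda_i+\kappa')},\qquad W=\frac{\mu}{2-\mu}\,\frac{(K+\kappa'I)^{-1}}{\rho'}.$$
Note that $\rho/2\le\rho'\le\rho$ and $k-\rho=\sum_i\lambda_i^2/(\lambda_i+\kappa)^2$.

We will show that $\sum_{i<j}\|c_i\|^2+r_j^\top Wr_j$ is almost conserved. This takes the place of (5). The quantities $\kappa$ and $\rho$, and the leave-one-out technique, come from the theory of ridge regression [13, 14]. Since we sum over infinitely many steps, we need a one-step error that is proportional to $\mathbb E\|c_j\|^2$, and we derive it in full.

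Rescale $A$, $b$ and $\gamma$ so that $\kappa=1$, which leaves the $c_j$ unchanged. Choose coordinates in which $K$ and $W=\operatorname{diag}(w_i)$ are diagonal. The rows of $Q$ are then $\sqrt{\lambda_i}\,g_i^\top$, with independent $g_i\sim\mathcal N(0,I_k)$. Set
$$\pi_i=\frac{\lambda_i}{(1+\lambda_i)^2},\qquad\epsilon=\rho^{-1/2},\qquad G_E=\Big(\gamma I+\sum_{l\notin E}\lambda_lg_lg_l^\top\Big)^{-1},$$
and write $G=G_\emptyset$ and $G_i=G_{\{i\}}$. The definitions give
$$\rho=\gamma+\sum_i\pi_i,\qquad\|W\|\le\frac\mu\rho,\qquad1+\sum_iw_i\pi_i=\frac\rho{\rho'}.\tag{8}$$

**Lemma 1.** *If $|E|\le2$, then $\|G_E\|=O(1/\rho)$ and $\operatorname{tr}G_E=O(1)$. If also $i\in E$, then $1/(g_i^\top G_Eg_i)=O(1)$.*

*Proof.* The functions $\|H^{-1}\|^p$ and $(\operatorname{tr}H^{-1})^p$ are convex and nonincreasing in $H$. By Jensen's inequality, their expectations can only grow when $\gamma I$ is replaced by additional Gaussian rows with weights below $1/2$ and total weight $\gamma$. Next apply (4) with $h=1/2$ to all weights below $1/2$.

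It remains to bound $(Z^\top\Lambda Z)^{-1}$, where $Z$ is standard Gaussian of size $N\times k$ and $\Lambda\succeq\frac12I$ is diagonal. Here
$$N-k\ge\gamma+\sum_l\Big(\min(1,2\lambda_l)-\frac{\lambda_l}{1+\lambda_l}\Big)-3\ge\rho-3,$$
$$\operatorname{tr}\Lambda^{-1}\le4\gamma+4\sum_{\lambda_l<1/2}\lambda_l+\sum_{\lambda_l\ge1/2}\lambda_l^{-1}\le9\rho .$$
The matrix $L=Z^+\Lambda^{-1/2}$ is a left inverse of $\Lambda^{1/2}Z$, so $(Z^\top\Lambda Z)^{-1}\preceq LL^\top$.

Write $Z^+=RU^\top$, where $R=(Z^\top Z)^{-1/2}$ and $U=ZR$ are independent. Following [15], let $\tilde Z=U\tilde R^{-1}$ with an independent copy $\tilde R$ of $R$. Then $\tilde Z$ is standard Gaussian and independent of $R$, and $\mathbb E[\tilde Z\mid U,R]=\alpha U$ with $\alpha=k^{-1}\mathbb E\operatorname{tr}(Z^\top Z)^{1/2}$. Since $\mathbb E\operatorname{tr}Z^\top Z=kN$ and $\mathbb E\operatorname{tr}[(Z^\top Z)^2]=kN(N+k+1)$, Hölder's inequality gives $\alpha\ge\sqrt{N/2}$.

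By Jensen's inequality, the moments of any norm of $L$ are at most those of $\sqrt{2/N}\,R\tilde Z^\top\Lambda^{-1/2}$. By (3), $\|R\|=O(\sqrt N/\rho)$ and $\|R\|_F=O(\sqrt{N/\rho})$. Using (3) again, conditionally on $R$, we get $\|L\|=O(\epsilon)$ and $\|L\|_F=O(1)$. This proves the first two claims.

For the last claim, note that $g_i^\top G_Eg_i$ stochastically dominates $s=g^\top Gg$, where $g$ is an independent standard Gaussian vector. With $x_l=1/\lambda_l$,
$$\frac1s=\min\Big\{\gamma\|v\|^2+\sum_l\frac{(g_l^\top v)^2}{x_l}\;:\;g^\top v=1\Big\}.$$
This is convex and nonincreasing in $x$, where $x_l=0$ stands for the constraint $g_l^\top v=0$. Apply (4) with $h=1/2$ to $\mathbb Es^{-p}$, as a function of those $x_l$ with $\lambda_l\ge2$. Then $\lfloor2\sum_{\lambda_l\ge2}\lambda_l^{-1}\rfloor$ of these rows receive weight $2$, and the others become constraints. The constraints leave a subspace of dimension
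$$e\ge\gamma+\sum_{\lambda_l<2}\frac{\lambda_l}{1+\lambda_l}+\sum_{\lambda_l\ge2}\Big(\frac2{\lambda_l}-\frac1{1+\lambda_l}\Big)-1\ge\rho-1.$$
The remaining weights $\lambda_l'$ satisfy
$$\gamma+\sum_l\lambda_l'\le\gamma+\sum_{\lambda_l<2}\lambda_l+4\sum_{\lambda_l\ge2}\lambda_l^{-1}\le9\rho.$$
Choose $v$ proportional to the projection of $g$ onto the subspace. The minimum is then at most $(\gamma+\sum_l\lambda_l'z_l^2)/\chi^2_e$ with standard normal $z_l$, and this is $O(1)$. ∎

**Lemma 2.** *If $\rho\ge C$, one step from any fixed residual $r$ to $r'=r-Qc$ satisfies*
$$\mathbb E\big|\,\|c\|^2+r'^\top Wr'-r^\top Wr\,\big|\le C\epsilon\,\mathbb E\|c\|^2 .$$

*Proof.* Let $S=QGQ^\top$, so that $0\preceq S\preceq I$. The expression inside the absolute value is $r^\top Br$, where
$$B=\mu^2QG^2Q^\top+\mu^2SWS-\mu(SW+WS).$$

*Traces.* Let $|E|\le2$ and $i\in E$. Lemma 1 gives $\|G_E\|_F=O(\epsilon)$ and $\|G_E^2\|_F=O(\epsilon/\rho)$. Interlacing gives $0\le\operatorname{tr}G_E^q-\operatorname{tr}G^q\le2\|G_E\|^q$ for $q=1,2$. Hence
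$$s_{i,E}:=g_i^\top G_Eg_i=\operatorname{tr}G+O(\epsilon),\qquad g_i^\top G_E^2g_i=\operatorname{tr}G^2+O(\epsilon/\rho).\tag{9}$$
By the Sherman–Morrison formula,
$$\sqrt{\lambda_i}\,G_{E\setminus\{i\}}\,g_i=\sqrt{\pi_i}\,u_{i,E}\,G_Eg_i,\qquad u_{i,E}=\frac{1+\lambda_i}{1+\lambda_is_{i,E}}.\tag{10}$$
The number $u_{i,E}$ lies between $1$ and $1/s_{i,E}$, so it and its reciprocal are $O(1)$. We write $s_i,u_i$ when $E=\{i\}$. Then
$$S_{ii}=\frac{\lambda_is_i}{1+\lambda_is_i}=\frac{\lambda_i}{1+\lambda_i}+\pi_iu_i(s_i-1).\tag{11}$$
Subtracting the equation for $\kappa=1$ from the identity $k=\gamma\operatorname{tr}G+\sum_iS_{ii}$ yields
$$(\operatorname{tr}G-1)\Big(\gamma+\sum_i\pi_iu_i\Big)=\sum_i\pi_iu_i(\operatorname{tr}G-s_i)=O(\rho\epsilon).$$
By Cauchy–Schwarz, $(\gamma+\sum\pi_iu_i)^{-1}\le\rho^{-2}(\gamma+\sum\pi_i/u_i)=O(1/\rho)$. It follows that $\operatorname{tr}G$, $s_{i,E}$ and $u_{i,E}$ all equal $1+O(\epsilon)$.

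Next, (9) and (10) give $\operatorname{tr}G=\gamma\operatorname{tr}G^2+\sum_i\lambda_i\|Gg_i\|^2=\rho\operatorname{tr}G^2+O(\epsilon)$. Therefore
$$\operatorname{tr}G_E^2=\frac{1+O(\epsilon)}\rho,\qquad\lambda_i\|G_{E\setminus\{i\}}g_i\|^2=\frac{\pi_i}\rho\,(1+O(\epsilon)).\tag{12}$$

*Diagonal entries of $B$.* Put $Y_E=I+\sum_{l\notin E}w_l\lambda_lg_lg_l^\top$ and $X_E=G_EY_EG_E$. Since $0\preceq X_E\preceq(\|G_E\|+\|W\|)G_E$, we have $\operatorname{tr}X_E=O(1/\rho)$ and $\|X_E\|_F=O(\epsilon/\rho)$. By (10),
$$B_{ii}=\mu^2\pi_iu_i^2\,g_i^\top X_{\{i\}}g_i-w_i(2\mu S_{ii}-\mu^2S_{ii}^2).$$
By (12) and (8),
$$\operatorname{tr}X_{\{i\}}=\frac{1+\sum_lw_l\pi_l+O(\epsilon)}{\rho}=\frac1{\rho'}+O(\epsilon/\rho).$$
So the first term of $B_{ii}$ equals $\mu^2\pi_i/\rho'+O(\mu^2\pi_i\epsilon/\rho)$. By (11) and the definition of $w_i$, so does the subtracted term. Thus $B_{ii}=O(\mu^2\pi_i\epsilon/\rho)$.

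*Off-diagonal entries.* Let $E=\{i,l\}$ and $v_i=\sqrt{\lambda_i}\,Gg_i$. Then
$$B_{il}=\mu^2v_i^\top Y_Ev_l+S_{il}\big(\mu^2w_iS_{ii}+\mu^2w_lS_{ll}-\mu w_i-\mu w_l\big).$$
Two applications of Sherman–Morrison give $v_i=\sqrt{\pi_i}\,u_iG_E(g_i-\delta g_l)$ with $|\delta|\le|g_l^\top G_Eg_i|/s_{l,E}=O(\epsilon)$. The same holds for $v_l$ with some $\delta'=O(\epsilon)$. Hence
$$v_i^\top Y_Ev_l=\sqrt{\pi_i\pi_l}\,u_iu_l\,(g_i-\delta g_l)^\top X_E(g_l-\delta'g_i)=O(\sqrt{\pi_i\pi_l}\,\epsilon/\rho).$$
Also $S_{il}=\sqrt{\pi_i\pi_l}\,u_iu_{l,E}\,g_i^\top G_Eg_l=O(\sqrt{\pi_i\pi_l}\,\epsilon)$. With (8), we get $B_{il}=O(\mu^2\sqrt{\pi_i\pi_l}\,\epsilon/\rho)$.

*Summation.* Replacing $g_i$ by $-g_i$ preserves the law of $Q$ and changes the signs of the off-diagonal entries in row and column $i$ of $B$. So the entries $B_{il}$ with $i<l$ are pairwise orthogonal in $L^2$, and
$$\|r^\top Br\|_{L^2}\le C\epsilon\,\frac{\mu^2}\rho\sum_i\pi_ir_i^2.$$
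By the same symmetry, $\mathbb E\,QG^2Q^\top$ is diagonal. For large $\rho$, (12) then gives $\mathbb E\|c\|^2\ge\frac{\mu^2}{2\rho}\sum_i\pi_ir_i^2$. ∎

**Theorem 3.** *For the Kalman gain with any $\gamma\ge0$ and any constant step $\mu\in(0,1]$, if $\rho\ge C$, then for every $r_0$*
$$\mathbb E\big|V-r_0^\top Wr_0\big|\le\frac C{\sqrt\rho}\;r_0^\top Wr_0 .$$
*For $\mu=1$,*
$$r_0^\top Wr_0=\frac{r_0^\top(K+2\kappa I)^{-1}r_0}{k-\operatorname{df}(2\kappa)}.$$

*Proof.* Let $V_J=\sum_{j<J}\|c_j\|^2$, which is integrable by Lemma 1. Since $Q_j$ is independent of $r_j$, Lemma 2 gives
$$\mathbb E\big|V_J+r_J^\top Wr_J-r_0^\top Wr_0\big|\le C\epsilon\,\mathbb EV_J .$$
If $C\epsilon\le\frac12$, this implies $\mathbb EV_J\le2r_0^\top Wr_0$. Let $J\to\infty$ and use Fatou's lemma. For $\mu=1$, partial fractions give $\rho'=\gamma/\kappa+\operatorname{df}(\kappa)-\operatorname{df}(2\kappa)=k-\operatorname{df}(2\kappa)$. ∎

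**Corollary 1.** *Assume A2, $\gamma=0$ and $\rho\ge C$. Then $\mathbb E|T/T_*-1|\le C/\sqrt\rho$, where*
$$T_*=\frac{\mu}{2-\mu}\,\frac{\operatorname{df}(\kappa')}{\rho'}=\frac\mu{2-\mu}(1+\Delta),\qquad\frac12\,\frac{k-\rho}\rho\le\Delta\le2\,\frac{k-\rho}\rho .$$
*For the undamped method, $T_*=\operatorname{df}(2\kappa)/(k-\operatorname{df}(2\kappa))$. Along any sequence of problems with $\rho\to\infty$, this method samples the posterior if and only if $(k-\rho)/\rho\to0$.*

*Proof.* The variable $r_0^\top(K+\kappa'I)^{-1}r_0/\tau^2$ has mean $\operatorname{df}(\kappa')\ge k/2\ge\rho/2$ and variance at most twice its mean. Combine this with Theorem 3. The bounds on $\Delta$ hold because
$$\operatorname{df}(\kappa')-\rho'=\sum_i\frac{\lambda_i^2}{(\lambda_i+\kappa)(\lambda_i+\kappa')}$$
lies between $(k-\rho)/2$ and $k-\rho$. ∎

The ratio $(k-\rho)/\rho$ is the usual formula for the noise amplification of minimum-norm regression with $k$ samples of covariance $K$ [13, 14]. The criterion for posterior sampling is thus the variance condition of benign overfitting [16], with the particles in the role of the samples.

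### 3.4 Comparison to other results

The undamped method is a Gaussian sketch-and-project method [4], and for $k=1$ it is random pursuit [3]. The analyses in [3–6] concern the speed of convergence. So does the recent theorem of Latz, Leroy, Schillings and Weissmann [2] on ensemble Kalman optimization with fresh noise, which assumes that $A$ is injective. Ma, Needell and Ramdas [7] show that randomized Gauss–Seidel need not reach the minimum-norm solution.

The closest work concerns drift in the null space. Züge, Klos and Memmesheimer [8] compute the spread of task-irrelevant weights under weight perturbation with a fixed learning rate. Hoy, Wang and Pan [9] derive, and observe in language models, a random walk of evolution strategies whose variance is proportional to the number of steps. The decomposition in Proposition 1 is in the spirit of these papers. Energy identities like (5), and the factor $\mu/(2-\mu)$, are familiar from adaptive filtering [17]. To our knowledge, the identification of the limit with the posterior, the inequality of Theorem 2 and the formula for $V$ under a Kalman gain are new.

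Existing ways of sampling by optimization put the prior in by hand. Sample-then-optimize [18] and ensemble randomized maximum likelihood [19] use prior draws of the correct scale. Random mixing [20] combines prior draws under the constraint that the squared coefficients sum to one. Algorithm 1 starts from a deterministic point and imposes no such constraint. By Theorem 1, the line search enforces it approximately, at the correct unknown scale.

## 4 Practical consequences and extensions

### 4.1 Error bars from two runs

Let $\theta_\infty$ and $\theta_\infty'$ come from two runs of the undamped method on the same data, with independent particles. Under A2, and if $\mathbb ET<\infty$, Proposition 1 and (1) give
$$\mathbb E\big(a^\top(\theta_\infty-\theta'_\infty)\big)^2=\frac{2\,\mathbb ET}{1+\mathbb ET}\;\mathbb E\big(a^\top(\theta_\infty-\theta^*)\big)^2 .$$
By Theorem 2, the factor lies in $[1,2)$. The disagreement of two runs requires no test labels. In expectation it never understates the test error, and it overstates it by less than a factor of two. A similar relation has been observed for stochastic gradient descent [21].

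### 4.2 Noisy data

Suppose that $b=A\theta^*+\nu\eta$, with independent noise $\eta\sim\mathcal N(0,\tau^2I)$ and a known ratio $\nu>0$. Run the method on the operator $[A,\ \nu I]$ with unknown $(\theta,\eta)$, starting from $(\theta_0,0)$. This problem satisfies A1 and A2 for any shape and rank of $A$, and the $\theta$-marginal of its posterior is the usual Gaussian posterior. All the results above apply, with $K$ replaced by $K+\nu^2I$.

### 4.3 Nonlinear forward operators

Let $f:\mathbb R^n\to\mathbb R^m$ be $C^1$ near $\theta_0$, with Jacobian $A$ of rank $m$ at $\theta_0$. Assume that, for some $L$ and $p$,
$$\|f(x)-f(x')\|\le L(1+\|x\|+\|x'\|)^p\|x-x'\|\qquad\text{for all }x,x'.$$
Feedforward networks with Lipschitz activations satisfy this growth bound. We consider a small change of the targets, $F(\theta)=f(\theta)-f(\theta_0)-\tau y$ with $y\ne0$, as in fine-tuning.

**Theorem 4.** *Use the Kalman gain with fixed $\gamma>0$ and $\mu\in(0,1]$, and let $\tau,\sigma\to0$. With probability tending to one, Algorithm 1 converges to a zero $\theta_\infty$ of $F$. Moreover*
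$$(\theta_\infty-\theta_0)/\tau\to A^+y+\sqrt V\xi\qquad\text{in probability},$$
*where $V$ and $\xi$ belong to the linear problem with $r_0=y$ and the same $\Omega_j$.*

*Proof.* Consider one step from a point $\theta$ with residual $r\neq0$. We have $\|c\|\le\|r\|/(2\sqrt\gamma)$. Let $S$ be the matrix from Lemma 2 for the linear problem. For fixed $\Omega$,
$$\|r'-(I-\mu S)r\|/\|r\|\to0\qquad\text{as }(\theta,\sigma,r)\to(\theta_0,0,0),$$
and this ratio is bounded by a polynomial in $\|\Omega\|$. The linear step contracts in expectation. By dominated convergence, there are $\delta>0$ and $q<1$ such that $\mathbb E\|r'\|\le q\|r\|$ whenever $\|\theta-\theta_0\|$, $\sigma$ and $\|r\|$ are at most $\delta$.

Let $J$ be the first index at which $\|\theta_j-\theta_0\|$ or $\|r_j\|$ exceeds $\delta$. Then
$$\mathbb E[\|r_j\|;\,j\le J]\le q^j\tau\|y\|,\qquad\mathbb E[\|\theta_{j+1}-\theta_j\|;\,j<J]\le C'q^j\tau,$$
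with $C'$ independent of $j$, $\tau$ and $\sigma$. Markov's inequality gives $\mathbb P(J<\infty)\to0$. On $\{J=\infty\}$, the iterates converge to a zero of $F$, and
$$\mathbb E[\|\theta_\infty-\theta_j\|/\tau;\,J=\infty]\le C'q^j/(1-q).$$
For fixed $j$, the vector $(\theta_j-\theta_0)/\tau$ converges almost surely to the displacement of the linear iteration after $j$ steps. Let $j\to\infty$ and use Proposition 1. ∎

## 5 Examples

### 5.1 A flat spectrum

Let $K=I$, $\gamma=0$ and $k\le m-2$. This case can be solved directly, which gives a check on Theorem 3. Rotation invariance and the mean of an inverse Wishart matrix give
$$\mathbb E\|c\|^2=\frac{\mu^2k\,\|r\|^2}{m(m-k-1)},\qquad\mathbb E\big(\|r\|^2-\|r'\|^2\big)=\mu(2-\mu)\frac km\|r\|^2 .$$
Hence
$$\mathbb EV=\frac\mu{2-\mu}\,\frac{\|r_0\|^2}{m-k-1}.$$
Theorem 3 gives the same expression with $m-k$ in the denominator. For the undamped method, $T_*=m/(m-k)$. Adding particles reduces the number of iterations but increases the test error.

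### 5.2 Power-law spectra

Let $\lambda_i=i^{-\beta}$ with $\beta>0$. Consider the undamped method under A2, with $k\to\infty$ and $k/m\to0$. Setting $N=\kappa^{-1/\beta}$, we have
$$k=\sum_{i\le m}\frac1{1+(i/N)^\beta}\ge\tfrac12\min(m,\lfloor N\rfloor),$$
so $N/m\to0$.

If $\beta>1$, comparison with $c_\beta=\int_0^\infty(1+x^\beta)^{-1}dx$ gives $k\sim c_\beta N$ and $\operatorname{df}(2\kappa)\sim2^{-1/\beta}k$. In particular $\rho\ge k-\operatorname{df}(2\kappa)\to\infty$.

If $\beta\le1$, the integral diverges, so $k/N\to\infty$. Splitting the sum for $k-\rho$ at $i=LN$ gives $k-\rho\le LN+L^{-\beta}k$ for every $L>0$. Hence $\rho/k\to1$.

Corollary 1 now yields, in $L^1$,
$$T\to\begin{cases}1,&0<\beta\le1,\\[4pt]\dfrac1{2^{1/\beta}-1},&\beta>1.\end{cases}$$
For $\beta=2$, the limiting test error is $2+\sqrt2$ times that of gradient descent.

## 6 Conclusions

On underdetermined least-squares problems, the resampled EnKF and gradient descent fit the data equally well but predict differently. Gradient descent returns the posterior mean. The EnKF with line search returns approximately a posterior sample when the ensemble is small. With the undamped gain it is never colder than the posterior on average. For the Kalman gain with constant steps, the temperature is explicit, and shorter steps lower it.

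The proofs use Gaussian particles, the squared loss and the full data set, and the nonlinear result is local. They therefore do not cover the MNIST experiment of [1]. We leave open the temperature for classification losses and for the variant of [1] that stores old particles.
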